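# Exact Back-Propagation Without Exploding Gradients for Transversal Neural Network Control Loops on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a corrected form of back-propagation for training neural network controllers on matrix Lie groups through a smooth model. The initial state is drawn from a known, smooth, compactly supported density. The corrected gradient is computed on the Lie algebra from one trajectory, uses no injected noise, and is exactly unbiased. For time-invariant loops that satisfy the strong transversality condition in a compact trapping region, it grows at most cubically with the horizon, while the ordinary gradient can grow exponentially. Saddles, limit cycles, and hyperbolic chaos are all allowed.

For almost globally stable Morse–Smale loops without periodic orbits, and costs that vanish only at a fixed target, the variance is bounded independently of the horizon. The expected cost is then smooth in the weights, and the learning rule converges locally to nondegenerate minimizers, on every connected matrix Lie group. In contrast, suppose that the initial states cover the equilibria and a noncontractible loop, and that the weights act with full rank at the saddles. Then ordinary back-propagation over long horizons converges to such a controller with probability zero, for all batch sizes and all bounded nonsummable learning rates. We also compute the bias that clipping leaves near a saddle. A rigid body on SE(3) illustrates the results.

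**Index Terms**—Neural Network Control, Matrix Lie Group, Back-Propagation, Exploding Gradients

## I. Introduction

Training a Neural Network (NN) inside a feedback loop requires the derivative of a trajectory cost with respect to the weights. Dynamic back-propagation supplies this derivative [2], and it underlies policy learning with differentiable simulators. Its main weakness is that the derivative can grow exponentially wherever nearby trajectories separate. The usual remedies are short horizons, clipping, and added noise, each of which changes the quantity being estimated.

For rigid bodies, a good controller cannot avoid this separation. No continuous feedback globally stabilizes an attitude [3], and the standard almost globally stable designs have saddles [4]. Chhabra and Abdollahi [1] recently formulated back-propagation intrinsically on matrix Lie groups, with the aim of learning optimal weights over the whole configuration space. Their analysis addresses ultimate boundedness. It leaves open whether a rule built on their sensitivity equations can converge when trajectories start anywhere on the group.

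This paper studies that question for episodic training through a smooth model. We obtain three results.

1. We construct an exactly unbiased gradient that is $O(T^3)$ in the horizon $T$ for every transversal time-invariant loop in a compact trapping region (Theorem 1). The bound also covers small time-varying perturbations of transversal gradient-like loops, such as small faults and disturbances.
2. For almost globally stable, transversal, gradient-like loops, we prove that its variance is bounded uniformly in $T\le\infty$, that the expected cost is $\mathcal C^\infty$, and that learning converges locally (Theorem 2).
3. On groups that are not simply connected, we prove under coverage and rank conditions that the ordinary long-horizon rule almost surely does not converge to such a loop. We also show that clipping can miss a boundary term of the true gradient (Theorem 3).

The correction moves the initial state together with the weights, in the direction that changes the trajectory least. It then accounts exactly for the probability mass that has moved. The main point is that transversality controls both this displacement and its divergence. The rule needs no knowledge of the saddles or of the unstable directions. Unlike the rule of [1], it uses the model, and we do not claim convergence to a global optimum.

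Section II reviews earlier work, and Section III sets up the problem. Section IV contains the main results. Section V treats a rigid body, and Section VI closes the paper.

## II. Related Work

### A. Back-Propagation Through Dynamical Systems

Pascanu *et al.* [5] related exploding gradients to basin boundaries and proposed norm clipping. The resulting variance in policy learning is documented in [6], [7]. Suh *et al.* [8] analyzed the bias caused by discontinuities and combined first-order estimates with estimates based on injected noise. Current methods use short windows with a learned critic [9], and per-sample clipping [10]. Massé and Ollivier [11] proved local convergence of real-time and truncated back-propagation when the linearization contracts along the target trajectory. That hypothesis fails near a saddle.

### B. Shadowing and Integration by Parts

Ruelle's response formula [12] treats stable directions by differentiation and unstable directions by integration by parts. Eyink *et al.* [13] found power-law tails in ensemble adjoint estimates for chaotic flows. Least-squares shadowing [14] replaces the exploding sensitivity by a solution of minimal norm. Our displacement is that solution, without time dilation. Shadowing alone is biased in general [15]. The missing term is computed in [16], [17] for stationary averages on uniformly hyperbolic attractors, where the unstable dimension is constant.

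Moving the sample and adding a divergence is also known in stochastic simulation [18] and differentiable rendering [19]. Neither ingredient is therefore new. What we add is a formula for the divergence of the finite-horizon least-squares displacement, and a bound on it along every transient, including those that pass saddles of different indices.

### C. Topology and Transversality

Elworthy and Rosenberg [20] showed that moment stability of stochastic flows forces homotopy groups to vanish. Our use of a noncontractible loop is in that spirit. Axiom A with strong transversality characterizes $\mathcal C^1$ structurally stable flows on closed manifolds [21], [22]. Its description through bounded adjoint solutions, which we use in Lemma 1, goes back to Mañé [23] and Sacker and Sell [24]. Dang and Rivière [25] analyzed the transport of densities by a fixed Morse–Smale gradient flow.

To our knowledge, no earlier gradient estimator for deterministic loops has been shown to be both exact and polynomially bounded under transversality alone.

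## III. Preliminaries and Problem Statement

### A. Notation

Let $G$ be a connected $n$-dimensional matrix Lie group, and let $\wedge$ identify $\mathbb R^n$ with its Lie algebra. The state $x=(g,\xi)$ lies in the product group $M=G\times\mathbb R^n$, of dimension $d=2n$. Tangent vectors are left-translated to $\mathbb R^d$, whose basis is $e_1,\dots,e_d$. We write $\partial_k$ for the left-invariant vector field generated by $e_k$, and $\mathbf d^Lh=[\partial_1h\ \cdots\ \partial_dh]$.

Integrals over $M$ use a right Haar measure $dx$. The flows of the $\partial_k$ are right translations, so they preserve $dx$. Hence the divergence of a vector field $Y$ is $\operatorname{div}Y=\sum_k\partial_k(e_k^TY)$.

Expectation and probability are $\mathsf E$ and $\mathsf P$, and $\|\cdot\|_r$ is the norm of $L^r(0,T)$. Positive constants $C,c$ may change from line to line. They are independent of the initial state, the horizon, and the weights in the set under discussion.

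### B. Closed Loops and Their Sensitivities

We consider closed loops with weights $\theta\in\mathbb R^m$:

$$\dot g=g\xi^\wedge,\qquad \dot\xi=f(t,g,\xi,\theta).\tag{1}$$

For an Euler–Poincaré system with inertia $\mathbb I$, actuator efficiency $\mathbb E$, and NN control $u$, the function $f$ is $\mathbb I^{-1}\mathbf{ad}_\xi^T\mathbb I\xi+\mathbb I^{-1}\mathbb Eu$ plus external forces. The tracking errors of [1] also obey (1). Let $F=(\xi,f)$, and let $\phi_t(x)$ be the solution that starts at $x$.

Given a running cost $\ell$ and a density $\rho$ of initial states, define

$$J_T(x,\theta)=\int_0^T\ell(t,\phi_t(x),\theta)\,dt,\qquad L_T(\theta)=\int_MJ_T\,\rho\,dx.$$

**Assumption 1.** The functions $f,\ell$ are measurable in $t$ and smooth in $(x,\theta)$. They and their $(x,\theta)$-derivatives are bounded on compact sets, uniformly in $t$. The density $\rho$ is smooth and has compact support $X$.

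This assumption holds throughout. Since $\rho\ge0$, Taylor's formula gives

$$|\mathbf d^L\rho|^2\le C\rho.\tag{2}$$

As in [1, Lemmas 3 and 4], the left-translated sensitivity $S(t)$ of $\phi_t(x)$ to $\theta$ satisfies $\dot S=AS+B$, $S(0)=0$, where

$$A=\begin{bmatrix}-\mathbf{ad}_\xi&\mathbf 1\\ \mathbf D^L_gf&\nabla_\xi f\end{bmatrix},\qquad B=\begin{bmatrix}\mathbf 0\\ \nabla_\theta f\end{bmatrix}.$$

Here $\mathbf D^L_g$ is the left-translated Jacobian in $g$. Let $\Phi(t,s)$ be the transition matrix of $A$. We write $A_k=\partial_kA$ and $B_k=\partial_kB$, evaluated along the trajectory.

### C. Transversal Closed Loops

Let $F$ be time-invariant. A *trapping region* is a compact domain $\mathcal N$ that contains $X$ in its interior and has a smooth boundary on which $F$ points strictly inward. Suppose the orbit of $x$ stays in $\mathcal N$ for all $t\in\mathbb R$. We denote by $E^s(x)$ and $E^u(x)$ the spaces of vectors $w$ with $\Phi(t,0)w\to0$ as $t\to+\infty$ and as $t\to-\infty$, respectively.

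**Definition 1.** A field $F$ with a trapping region $\mathcal N$ is *transversal* if, at every such point $x$,

$$E^s(x)+E^u(x)+\mathbb RF(x)=\mathbb R^d.\tag{3}$$

It is *gradient-like* if some smooth function $\mathcal V$ has $\dot{\mathcal V}<0$ on $\mathcal N$, except at finitely many hyperbolic equilibria.

Condition (3) holds for flows that satisfy Axiom A and strong transversality. For a gradient-like field, every orbit staying in $\mathcal N$ tends to equilibria in both time directions, so $F(x)\in E^s(x)$. In that case (3) is the Morse–Smale condition that stable and unstable manifolds meet transversally. The *index* of an equilibrium is the dimension of its unstable manifold, and a *saddle* is an equilibrium of positive index.

The infinite-horizon results need one more assumption.

**Assumption 2.** The functions $f,\ell$ are time-invariant. For every $\theta$, both vanish at the target $x_*=(\mathbf 1,0)$, and $\ell>0$ elsewhere.

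**Definition 2.** Under Assumption 2, a weight $\theta_*$ is *regular* if its closed loop is transversal and gradient-like, with $x_*$ as the only sink in $\mathcal N$.

For a regular $\theta_*$, fix a small neighborhood $U_*$ of $x_*$ that is forward invariant and uniformly exponentially contracted for all nearby weights. The *settling time* $\tau(x,\theta)$ is the time at which the trajectory enters $U_*$.

**Problem 1.** From a single trajectory of (1), compute an unbiased estimate of $\nabla L_T$ that does not grow exponentially with $T$. Use it to obtain a convergent learning rule for almost globally stabilizing controllers on $G$.

## IV. Corrected Back-Propagation

Introduce the past and future Gramians

$$P^-(s)=\int_0^s\Phi(t,s)^T\Phi(t,s)\,dt,\qquad P^+(s)=\int_s^T\Phi(t,s)^T\Phi(t,s)\,dt,$$

and the matrices

$$\Sigma=(P^-+P^+)^{-1},\qquad \Pi=\Sigma P^+.$$

The composition rule for $\Phi$ gives

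$$\Sigma(s)=\Phi(s,0)P^+(0)^{-1}\Phi(s,0)^T,\qquad \int_0^T\operatorname{tr}\Sigma\,ds=d.\tag{4}$$

Define the displacement

$$Y=-P^+(0)^{-1}\int_0^T\Phi(t,0)^TS(t)\,dt\in\mathbb R^{d\times m}.$$

Its column $Y_j$ is a smooth vector field in the initial state $x$. It minimizes the $L^2$ norm of $v_j=S_j+\Phi(\cdot,0)Y_j$, where $S_j$ is the $j$th column of $S$.

**Definition 3.** Where $\rho>0$, the *corrected gradient* $\Gamma_T\in\mathbb R^m$ has the components

$$\Gamma_{T,j}=\int_0^T\big(\mathbf d^L\ell\,v_j+\partial_{\theta_j}\ell\big)dt+J_T\big(\operatorname{div}Y_j+(\mathbf d^L\log\rho)Y_j\big).\tag{5}$$

For the scalar equation $\dot x=\lambda(x-\theta)$ with $\lambda>0$, for example, the sensitivity is $S=1-e^{\lambda t}$. The displacement is $Y=1-2/(e^{\lambda T}+1)$, so the initial state follows the saddle, and $|v|\le1$.

Fix $j$, write $v=v_j$, and let $b,b_k$ be the $j$th columns of $B,B_k$. Put $p(t)=\int_t^T\Phi(s,t)^Tv(s)\,ds$. The definition of $Y$ says exactly that $p(0)=0$. Thus

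$$\dot v=Av+b,\qquad \dot p=-A^Tp-v,\qquad p(0)=p(T)=0.\tag{6}$$

**Proposition 1.** *For finite $T$,*

$$\operatorname{div}Y_j=-\int_0^T\sum_{k=1}^de_k^T\big[\Pi(A_kv+b_k)+\Sigma A_k^Tp\big]dt.\tag{7}$$

*Moreover, all components of (5) are given at once by*

$$\Gamma_T=\int_0^T\Big[\nabla_\theta\ell+B^T\mu-J_T\sum_kB_k^T\Pi^Te_k\Big]dt,\tag{8}$$

*where $(\zeta,\mu)$ is the unique solution of*

$$\begin{aligned}\dot\zeta&=A\zeta-J_T\sum_kA_k\Sigma e_k,\\ \dot\mu&=-A^T\mu-\zeta-(\mathbf d^L\ell)^T+J_T\sum_kA_k^T\Pi^Te_k,\end{aligned}\tag{9}$$

*with $\mu(0)=-J_T(\mathbf d^L\log\rho)^T$ and $\mu(T)=0$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The Gramians solve $\dot P^\pm=-A^TP^\pm-P^\pm A\mp\mathbf 1$. The rule therefore consists of two Lyapunov equations and one linear boundary value problem, whose dimensions do not depend on the number of weights. It uses second derivatives of $f$. The Gramians themselves can be exponentially large, and we do not study their numerical propagation.

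We bound $\Gamma_T$ for $T\ge1$ in three cases, each with an effective horizon $H$.

- **Case (a).** The loop is time-invariant and transversal at $\theta_*$, and $\theta$ lies in a small neighborhood of $\theta_*$. Here $H=T$.
- **Case (b).** The weights range over a compact set. At every time, $F(t,\cdot,\theta)$ is within $\epsilon$ in $\mathcal C^1(\mathcal N)$ of a transversal gradient-like field $F_0$, where $\epsilon>0$ depends only on $F_0$ and $\mathcal N$. Here $H=T$.
- **Case (c).** Assumption 2 holds, and $\theta$ lies in a small neighborhood of a regular weight. Here $H=1+\min\{\tau,T\}$.

**Lemma 1.** *In each case there is a constant $C$ with the following property along every trajectory in $\mathcal N$. Let $q:[0,T]\to\mathbb R^d$ vanish at both ends and be absolutely continuous, except for at most one interior jump $\omega$. Then*

$$\|q\|_\infty\le C\big(\|\dot q+A^Tq\|_1+|\omega|\big).\tag{10}$$

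*Proof.* See Appendix B. ∎

**Lemma 2.** *In Case (c), the set $\{x\in\mathcal N:\tau(x,\theta)>t\}$ has measure at most $Ce^{-ct}$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *If $T<\infty$ and the solutions starting in $X$ exist on $[0,T]$, then*

$$\mathsf E\,\Gamma_T=\nabla L_T.$$

*In Cases (a), (b), and (c), for all $T\ge1$ and all $x$ with $\rho(x)>0$,*

$$|\Gamma_T(x,\theta)|\le CH^3\big(1+|\mathbf d^L\log\rho(x)|\big).\tag{11}$$

*Consequently, $\mathsf E|\Gamma_T|^2\le CT^6$ in Cases (a) and (b), and $\mathsf E|\Gamma_T|^2\le C$ in Case (c).*

*Proof.* We establish (i) exactness, (ii) elementary bounds, (iii) bounds on $v$ and $p$, (iv) a bound on $\Pi$, and (v) the final estimate.

**Step (i).** The integral in (5) equals $\partial_{\theta_j}J_T+(\mathbf d^LJ_T)Y_j$. Hence

$$\rho\,\Gamma_{T,j}=\rho\,\partial_{\theta_j}J_T+\operatorname{div}(\rho J_TY_j).$$

By (2), the right side vanishes where $\rho=0$. The divergence integrates to zero because $\rho$ has compact support. This proves the first claim.

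**Step (ii).** The functions $A,b,A_k,b_k$ are bounded. Since $T\ge1$, Gronwall's inequality on unit intervals gives

$$\|v\|_\infty\le C(1+\|v\|_2),\qquad \|w\|_\infty\le C\|w\|_2$$

for every solution of $\dot w=Aw$. The second inequality implies $|\Sigma|\le C$. We also have

$$\|b\|_1+|J_T|+\|\partial_{\theta_j}\ell\|_1+\|\mathbf d^L\ell\|_2^2\le CH,\tag{12}$$

$$\|v\|_1\le C\sqrt H\,(1+\|v\|_2),\qquad \|w\|_1\le C\sqrt H\,\|w\|_2.\tag{13}$$

If $H\ge T$, these follow from boundedness and the Cauchy–Schwarz inequality. Otherwise we are in Case (c), and we use that argument on $[0,\tau]$ only. For $t\ge s\ge\tau$ we have $|\Phi(t,s)|\le Ce^{-c(t-s)}$. The functions $b,\ell,\partial_{\theta_j}\ell,\mathbf d^L\ell$ vanish at $x_*$, so they are $O(e^{-c(t-\tau)})$. This gives (12). It also gives $\int_\tau^T|v|\le C(1+|v(\tau)|)$ and $\int_\tau^T|w|\le C|w(\tau)|$, which prove (13).

**Step (iii).** By (6), $\frac d{dt}(p^Tv)=p^Tb-|v|^2$. Lemma 1 gives $\|p\|_\infty\le C\|v\|_1$. Therefore

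$$\|v\|_2^2=\int_0^Tp^Tb\,dt\le C\|v\|_1\|b\|_1\le CH^{3/2}(1+\|v\|_2).$$

Since $Y_j=v(0)$, we conclude that

$$\|v\|_2+|Y_j|\le CH^{3/2},\qquad \|p\|_\infty\le CH^2.\tag{14}$$

**Step (iv).** Fix $s\in(0,T)$ and a unit vector $\omega$. Set

$$w(t)=\Phi(t,s)\Sigma(s)\omega,\qquad q(t)=\begin{cases}-P^-(t)w(t),&t<s,\\ P^+(t)w(t),&t\ge s.\end{cases}\tag{15}$$

Then $\|w\|_2^2=\omega^T\Sigma(s)\omega$. The function $q$ vanishes at both ends and satisfies $\dot q+A^Tq=-w$ away from $s$. Its jump at $s$ is $(P^++P^-)\Sigma\omega=\omega$, and $q(s)=\Pi(s)^T\omega$. Lemma 1 and (13) yield

$$|\Pi(s)|^2\le C\big(1+H\operatorname{tr}\Sigma(s)\big).$$

In Case (c), for $s\ge\tau$ we also have $|P^+(s)|\le C$, and thus $|\Pi(s)|\le C|\Sigma(s)|$. Using (4) and $|\Sigma|\le C$, we obtain in all cases

$$\|\Pi\|_2^2+\|\Pi\|_1\le CH.\tag{16}$$

**Step (v).** By (7), (4), (14), and (16),

$$|\operatorname{div}Y_j|\le C\big(\|\Pi\|_2\|v\|_2+\|\Pi\|_1+\|p\|_\infty\big)\le CH^2.$$

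The integral in (5) is at most $CH^2$ in absolute value, by (12) and (14). Together with $|J_T|\le CH$, this proves (11). By (2), $\mathsf E|\Gamma_T|^2\le C\int_XH^6dx$. In Case (c), Lemma 2 bounds this integral independently of $T$. ∎

**Remark 2.** The proof does not use the second-order form of (1). In that generality, no unbiased estimator has polynomial second moments once transversality is dropped. Consider

$$\dot x_1=x_1-x_1^3,\qquad \dot x_2=(4x_1^2-3)x_2-x_2^3+\theta,\qquad \ell=x_2,$$

with $\rho(0)>0$. At $\theta=0$ all equilibria are hyperbolic, but the origin is connected to the saddles $(\pm1,0)$. If $e^{-s}\le x_1(0)\le2e^{-s}$, then

$$\int_0^t(4x_1^2-3)\,dt'=4\max\{t-s,0\}-3t+O(1).$$

It follows that $\int_0^{4s}x_2^2\,dt\le C$, and that $\partial_\theta x_2(t)\ge ce^{t-s}$ on $[s+1,4s]$. Moreover, $\partial_\theta x_2\ge0$ on every trajectory. Taking $T=4s$ large gives $L_T'(0)\ge ce^{-s}e^{3s}=ce^{T/2}$. Here the true gradient itself explodes.

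We now turn to learning. In Case (c), if $\tau(x,\theta)<\infty$, then $\Phi(t,0)$, $S(t)$, the running cost, and their derivatives in $(x,\theta)$ decay exponentially. Hence $\Gamma_\infty=\lim_{T\to\infty}\Gamma_T$ exists for almost every initial state. For a damping factor $\gamma\ge0$ and a center $\bar\theta$, let

$$\mathcal L(\theta)=L_\infty(\theta)+\frac\gamma2|\theta-\bar\theta|^2.$$

Consider the rule

$$\theta_{i+1}=\theta_i-\eta_i\Big(\frac1{k_i}\sum_{l=1}^{k_i}Z_{T_i}(x_{il},\theta_i)+\gamma(\theta_i-\bar\theta)\Big).\tag{17}$$

The states $x_{il}$ are independent samples from $\rho$. The rates $\eta_i>0$, batch sizes $k_i$, and horizons $T_i\in[1,\infty]$ are deterministic. The *corrected rule* uses $Z_T=\Gamma_T$, and the *ordinary rule* uses $Z_T=\nabla_\theta J_T$. Where $Z_T$ is undefined, it is set to zero.

**Theorem 2.** *Let Assumption 2 hold, on any connected matrix Lie group. Near every regular weight, $L_\infty$ is $\mathcal C^\infty$, and*

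$$\mathsf E\,\Gamma_\infty=\nabla L_\infty,\qquad |\nabla L_T-\nabla L_\infty|\le Ce^{-cT},\qquad \sup_{1\le T\le\infty}\mathsf E|\Gamma_T|^2\le C.\tag{18}$$

*Run the corrected rule with $\sum\eta_i=\infty$, $\sum\eta_i^2<\infty$, and $T_i/\log i\to\infty$.*

1. *Almost surely on the event that the iterates stay in a given compact set of regular weights, $\mathcal L(\theta_i)$ converges and $\sum\eta_i|\nabla\mathcal L(\theta_i)|^2<\infty$.*
2. *If $\theta_*$ is a regular local minimizer of $\mathcal L$ with positive-definite Hessian, then*

$$\mathsf P(\theta_i\to\theta_*)\ge1-C\Big(|\theta_0-\theta_*|^2+\sum_i\big(\eta_i^2+\eta_ie^{-cT_i}\big)\Big).$$

*Proof.* We first bound all derivatives of $L_T$ polynomially, then pass to the infinite horizon, and finally analyze the iterates.

**Step (i).** Consider the problem

$$\dot\zeta=A\zeta+\beta,\qquad \dot q=-A^Tq-\zeta-\alpha,\qquad q(0)=q(T)=0,\tag{19}$$

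where $q$ jumps by $\omega$ at time $s$. Differentiating $q^T\zeta$ gives

$$\|\zeta\|_2^2=\int_0^T(q^T\beta-\alpha^T\zeta)\,dt+\omega^T\zeta(s).$$

Put $D=\|\alpha\|_\infty+\|\beta\|_\infty+|\omega|$. Lemma 1 gives $\|q\|_\infty\le C(\sqrt T\|\zeta\|_2+TD)$, and Gronwall's inequality gives $\|\zeta\|_\infty\le C(\|\zeta\|_2+D)$. Substitution yields $\|\zeta\|_2\le CT^{3/2}D$, and hence

$$\|\zeta\|_\infty+\|q\|_\infty\le CT^2D.\tag{20}$$

Let $\mathcal D_j=\partial_{\theta_j}+\sum_k(e_k^TY_j)\partial_k$ act on functions of the initial state and the weights. Call a quantity *$r$-tame* if it and its iterated $\mathcal D$-derivatives up to order $r$ are bounded by a polynomial in $T$, uniformly in its other arguments.

We claim that $h(\phi_t(x),\theta)$ is $r$-tame for every smooth $h$ and every $r$. This is clear for $r=0$. Suppose it holds for $r$, so that $A$ and $B$ are $r$-tame. Applying $\mathcal D_j$ to (19), with $\omega$ constant, gives a problem of the same form. It has no jump, and its data are

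$$\mathcal D_j\beta+(\mathcal D_jA)\zeta,\qquad \mathcal D_j\alpha+(\mathcal D_jA)^Tq.$$

Repeated use of (20) therefore shows that the solutions (6) and (15) are $r$-tame. In particular, so are $v,p,\Sigma,\Pi$. The identity

$$\mathcal D_j\big[h(\phi_t(x),\theta)\big]=\mathbf d^Lh\,v_j(t)+\partial_{\theta_j}h$$

completes the induction.

It follows that $\rho J_T$ is $r$-tame for all $r$, and by (7) so is $\operatorname{div}Y_j$. For every smooth $h$ supported in $X$,

$$\partial_{\theta_j}\int h\,dx=\int\big(\mathcal D_jh+h\operatorname{div}Y_j\big)dx.$$

Iterating from $h=\rho J_T$ shows that, on a small ball of weights, each norm $\|L_T\|_{\mathcal C^r}$ is bounded by a polynomial in $T$.

**Step (ii).** Lemma 2 and the contraction in $U_*$ give $|L_\infty-L_T|\le Ce^{-cT}$. Apply the interpolation inequality

$$\|h\|_{\mathcal C^r}^2\le C\|h\|_{\mathcal C^0}\|h\|_{\mathcal C^{2r}}$$

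to $h=L_{T+1}-L_T$. By Step (i), these differences decay exponentially in every $\mathcal C^r$ norm. Thus $L_\infty$ is smooth and the middle estimate of (18) holds. The other two follow from Theorem 1 by dominated convergence, using (11), (2), and Lemma 2.

**Step (iii).** We use the following form of the Robbins–Siegmund theorem [26], in which $\mathsf E_i$ conditions on the past. If nonnegative adapted sequences satisfy $\mathsf E_iD_{i+1}\le D_i-a_i+\epsilon_i$, with summable constants $\epsilon_i\ge0$, then almost surely $D_i$ converges and $\sum a_i<\infty$.

Put $\epsilon_i=C(\eta_i^2+\eta_ie^{-cT_i})$, which is summable. For claim 1, modify $\mathcal L$ outside a neighborhood of the compact set so that it is smooth, nonnegative, and compactly supported. Stop the iterates when they leave the set. Before that time, Taylor's formula and (18) give

$$\mathsf E_i\mathcal L(\theta_{i+1})\le\mathcal L(\theta_i)-\eta_i|\nabla\mathcal L(\theta_i)|^2+\epsilon_i,$$

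and claim 1 follows.

For claim 2, let $D_i=|\theta_i-\theta_*|^2$. Stop the iterates when they leave a ball of radius $r$ about $\theta_*$ on which $\mathcal L$ is strongly convex and (18) holds. Before that time,

$$\mathsf E_iD_{i+1}\le D_i-c\eta_iD_i+\epsilon_i.$$

The stopped sequence $D_i+\sum_{l\ge i}\epsilon_l$ is a nonnegative supermartingale. The probability of leaving the ball is therefore at most $(D_0+\sum\epsilon_i)/r^2$. On the complementary event, almost surely $D_i$ converges and $\sum\eta_iD_i<\infty$, so $D_i\to0$. ∎

To compare with the ordinary rule, we need the shape of the cost near a saddle of index one.

**Lemma 3.** *Let $\theta_*$ be regular, and let $z$ be a saddle of index one, with unstable eigenvalue $\lambda=\lambda(\theta)$. Near $(z,\theta_*)$ there is a smooth function $a(x,\theta)$, with $\mathbf d^La\ne0$, whose zero set is the local stable manifold. For $\pm a>0$,*

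$$J_\infty=-\varkappa(\theta)\log|a|-h(x,\theta)+c_\pm(\theta)+\mathcal E.\tag{21}$$

*Here $\varkappa>0$, $h$, and $c_\pm$ are smooth. For some $\nu\in(0,1)$, we have $|\mathcal E|\le C|a|^\nu$ and $|\nabla_{(x,\theta)}\mathcal E|\le C|a|^{\nu-1}$.*

*If $\nabla_\theta f$ has rank $n$ at $(z,\theta_*)$, then $\nabla_\theta a\ne0$ there. If also $\rho(z)>0$, then for some $K_0$ and all $\theta$ near $\theta_*$,*

$$\mathsf P\big(|\nabla_\theta J_T|\ge K\big)\ge c/K\qquad\text{for }K_0\le K\le ce^{\lambda T}.\tag{22}$$

*Proof.* See Appendix D. ∎

The number $c_+-c_-$ is the difference in cost between the two ways of leaving the saddle. Let $\operatorname{clip}_K(Z)=Z\min\{1,K/|Z|\}$.

**Theorem 3.** *Let Assumption 2 hold, and suppose that $\{\rho>0\}$ contains a loop that is not contractible in $M$. Let $\mathcal R$ be the set of regular weights for which $\rho>0$ at all equilibria in $\mathcal N$ and $\nabla_\theta f$ has rank $n$ at all saddles in $\mathcal N$. Every weight in $\mathcal R$ has a saddle of index one, and the following hold.*

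1. *Run the ordinary rule with bounded rates, $\sum\eta_i=\infty$, and $T_i/\log(2+k_i/\eta_i)\to\infty$. The probability that $\theta_i$ converges to a point of $\mathcal R$ is zero.*
2. *Fix $\theta\in\mathcal R$ and a saddle $z$ of index one. Replace $\rho$ by a smooth density $\varphi$ supported sufficiently near $z$, with $\varphi(z)>0$. Then*

$$\nabla L_\infty-\lim_{K\to\infty}\mathsf E\operatorname{clip}_K(\nabla_\theta J_\infty)=(c_+-c_-)\int\delta(a)\,\nabla_\theta a\;\varphi\,dx,\tag{23}$$

*where $\delta$ is the Dirac distribution. The right side is nonzero unless $c_+=c_-$.*

*Proof.* **Step (i).** Perturb the loop so that it is transverse to all stable manifolds. It then misses those of codimension two or more. It cannot lie in the basin of $x_*$, because the flow would contract it. Every point of $\mathcal N$ converges to an equilibrium, and $x_*$ is the only sink. Hence some equilibrium has index one.

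**Step (ii).** Fix a neighborhood of a point of $\mathcal R$ on which (22) holds, and suppose that $\theta_i$ lies in it. Condition on the past, and let $Z_l,Z_l'$ be independent copies of $\nabla_\theta J_{T_i}$. These gradients are bounded for initial states near $x_*$. After increasing $K_0$, we therefore have $\mathsf P(|Z_l'|\le K_0)\ge c$.

Put $r_0=K_0\sup_i\eta_i$ and $K=k_ir_0/\eta_i\ge K_0$. For large $i$, the horizon condition lets us apply (22) at the level $3K$. This gives $\mathsf P(|Z_l-Z_l'|\ge2K)\ge c/K$. By symmetrization and Lévy's inequality for symmetric summands,

$$\begin{aligned}\mathsf P(|\theta_{i+1}-\theta_i|\ge r_0)&\ge\tfrac12\,\mathsf P\Big(\Big|\sum_{l\le k_i}(Z_l-Z_l')\Big|\ge2K\Big)\\&\ge\tfrac14\,\mathsf P\Big(\max_{l\le k_i}|Z_l-Z_l'|\ge2K\Big)\\&\ge\tfrac14\big(1-e^{-ck_i/K}\big)\ge c'\eta_i.\end{aligned}$$

If the iterates eventually stay in the neighborhood, these conditional probabilities have an infinite sum. The conditional Borel–Cantelli lemma then gives, almost surely, infinitely many steps of length at least $r_0$. Countably many such neighborhoods cover $\mathcal R$, which proves claim 1.

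**Step (iii).** Complete $a$ to local coordinates $(a,y)$, in which the density is $\tilde\varphi$. Set $\Theta(a)=\int\nabla_\theta a\,\tilde\varphi\,dy$, a smooth compactly supported function. For smooth $k$,

$$\nabla_\theta\int k(a)\varphi\,dx=\int k'(a)\Theta(a)\,da.$$

Thus the $\theta$-gradient of the density of $a$ is $-\Theta'$, and the identity extends to distributions $k$. In (21), the logarithm contributes a principal value, and the jump contributes $(c_+-c_-)\Theta(0)$. The term $\mathcal E$ is continuous and has a uniformly integrable gradient, so it may be differentiated under the integral. Therefore

$$\nabla L_\infty=\mathrm{p.v.}\!\int\nabla_\theta J_\infty\,\varphi\,dx+(c_+-c_-)\Theta(0).$$

Write $\nabla_\theta J_\infty=Z^0+Z^1$, where $Z^0=-\varkappa\,(\nabla_\theta a)(0,y)/a$ and $|Z^1|\le C|a|^{\nu-1}$. Clipping is 1-Lipschitz, so dominated convergence gives

$$\mathsf E\big[\operatorname{clip}_K(Z^0+Z^1)-\operatorname{clip}_KZ^0\big]\to\mathsf EZ^1.$$

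Since $\operatorname{clip}_KZ^0$ is odd in $a$, only the odd part of $\tilde\varphi$ contributes to its mean. That part is $O(|a|)$, so the mean tends to the principal value of $\int Z^0\varphi\,dx$. This proves (23). Finally, $\Theta(0)\ne0$ for small support, since $\nabla_\theta a\ne0$ at $z$. ∎

**Remark 3.** The clipping error is linear in the density. If $c_+\ne c_-$, it therefore tends to zero for at most one of the mixtures $(1-s)\rho+s\varphi$, $0\le s\le1$. The equality $c_+=c_-$ is destroyed by adding to $\ell$ a small bump on one unstable branch. The term that clipping loses is the one that moves the stable manifold so that more trajectories take the cheaper route.

## V. Pose Control of a Rigid Body: A Case Study

Consider a fully actuated rigid body on SE(3), with attitude $R$, position $\mathsf p$, and constant invertible $\mathbb I$ and $\mathbb E$. Use the error function

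$$\psi=\tfrac12\operatorname{tr}\big(\chi(\mathbf 1-R)\big)+\tfrac12|\mathsf p|^2,\qquad \chi=\operatorname{diag}(\chi_1,\chi_2,\chi_3),\quad \chi_1>\chi_2>\chi_3>0,$$

and put $\mathsf s=\xi+(\mathbf d^L_g\psi)^T$. Let $u_0$ be the feedback that gives $\dot{\mathsf s}=-\mathsf s$. We train the controller

$$u=u_0+W\big[\tanh(V\breve x+V_0)-\tanh(V\breve x_*+V_0)\big],$$

where $\breve x$ lists the entries of $g$ and $\xi$, and $\theta=(W,V,V_0)$. Let $\ell$ satisfy Assumption 2. Suppose that $\rho>0$ at every attitude with $\mathsf p=0$ and $\xi=0$.

We verify that every $\theta_*$ with $W=0$ and $V$ injective belongs to $\mathcal R$. The proper function $\mathcal V=\psi+|\mathsf s|^2/2$ satisfies

$$\dot{\mathcal V}\le-\tfrac12\big(|\mathbf d^L_g\psi|^2+|\mathsf s|^2\big),$$

so a large sublevel set is a trapping region. Orbits that stay in it for all time have $\mathsf s=0$ and $\mathsf p=0$, and they follow the negative gradient flow of $\psi$ on SO(3). In homogeneous quaternion coordinates $[\mathsf q_0:\cdots:\mathsf q_3]$, this flow is induced by $e^{-Qt/2}$, with

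$$Q=\operatorname{diag}(0,\ \chi_2+\chi_3,\ \chi_1+\chi_3,\ \chi_1+\chi_2).$$

It has four hyperbolic equilibria, of indices $j=0,1,2,3$. In the chart $\mathsf q_j\ne0$, the unstable manifold of the $j$th is given by $\mathsf q_l=0$ for $l>j$, and its stable manifold by $\mathsf q_l=0$ for $l<j$. When an unstable and a stable manifold meet, their equations involve disjoint sets of coordinates, so they are transverse. The full stable manifolds have one more dimension for each component of $\mathsf p$ and $\mathsf s$, and their tangent spaces project onto those components. Hence (3) holds.

At each saddle the bracket multiplying $W$ is nonzero, which gives the rank condition. A full turn about a fixed axis is a noncontractible loop in $\{\rho>0\}$.

At $\theta_*$, Theorem 1 and (22) now give, for large $T$,

$$\mathsf E|\nabla_\theta J_T|^2\ge c\,e^{(\chi_2+\chi_3)T/2},\qquad \mathsf E|\Gamma_T|^2\le C,$$

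although the two estimators have the same mean.

To compare the learning rules, take $\gamma$ large and $\bar\theta=\theta_*+\nabla L_\infty(\theta_*)/\gamma$. Then $\theta_*$ is a nondegenerate local minimizer of $\mathcal L$. Choose $\eta_i=\eta_0/(i+1)$, $k_i=1$, and $T_i=1+\log^2(i+1)$. The corrected rule converges to $\theta_*$ with probability tending to one as $\eta_0\to0$ and $\theta_0\to\theta_*$. The ordinary rule converges to it with probability zero, even from $\theta_0=\theta_*$.

## VI. Conclusions

Under transversality, the exponential growth of back-propagated gradients can be removed without bias and without added noise. For regular almost globally stabilizing controllers, the correction gives bounded variance over an infinite horizon and a locally convergent learning rule on any connected matrix Lie group. Under the conditions of Theorem 3, which can be met on SE(3), the ordinary rule fails on the same smooth objective.

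The results require a smooth model and a known smooth density of initial states. Learning across bifurcations where transversality fails, a model-free real-time version, and a numerical study remain open.

## Appendix A: Proof of Proposition 1

Vary the initial state in a direction $e\in\mathbb R^d$. The trajectory varies by $w(t)=\Phi(t,0)e$, so $A$ and $b$ vary by $\sum_kw_kA_k$ and $\sum_kw_kb_k$. Differentiating (6) gives

$$\delta v(t)=\Phi(t,0)\,\delta Y_j+\int_0^t\Phi(t,s)\sum_kw_k(A_kv+b_k)\,ds,$$

$$0=\delta p(0)=\int_0^T\Phi(t,0)^T\Big(\delta v+\sum_kw_kA_k^Tp\Big)dt.$$

Let $\mathcal H(s)$ be the matrix whose $k$th column is $P^+(A_kv+b_k)+A_k^Tp$. Substituting the first equation into the second and exchanging the integrals, we find

$$\delta Y_j=-P^+(0)^{-1}\int_0^T\Phi(s,0)^T\mathcal H(s)\Phi(s,0)\,ds\;e.$$

The trace of this linear map is $\operatorname{div}Y_j$. By (4), it equals $-\int_0^T\operatorname{tr}(\Sigma\mathcal H)\,ds$, which is (7).

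Write (9) as $\dot\zeta=A\zeta+\beta$ and $\dot\mu=-A^T\mu-\zeta-\alpha$. With $\mu(T)=0$, the map $\zeta(0)\mapsto\mu(0)$ is affine, with invertible linear part $P^+(0)$. So (9) has a unique solution. By (5) and (7),

$$\Gamma_{T,j}=\int_0^T\Big(\alpha^Tv+\beta^Tp+\partial_{\theta_j}\ell-J_T\sum_ke_k^T\Pi b_k\Big)dt-\mu(0)^Tv(0).$$

On the other hand,

$$\frac d{dt}(\mu^Tv-p^T\zeta)=\mu^Tb-\alpha^Tv-\beta^Tp.$$

Integrating over $[0,T]$ and substituting gives (8). ∎

## Appendix B: Proof of Lemma 1

A jump can be replaced by a ramp of vanishing width, so it suffices to treat $\omega=0$. Case (c) is contained in Case (a).

Suppose the assertion fails for every neighborhood of $\theta_*$ in Case (a), or for every $\epsilon$ in Case (b). In Case (a), write $F_0=F(\cdot,\theta_*)$. We then have fields $F^{(i)}\to F_0$ in $\mathcal C^1(\mathcal N)$, uniformly in time, and trajectories $x^{(i)}$ in $\mathcal N$ on intervals $[0,T_i]$. We also have functions $q^{(i)}$, vanishing at both ends, and times $t_i$ with

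$$\|q^{(i)}\|_\infty=|q^{(i)}(t_i)|=1,\qquad \|\dot q^{(i)}+A^{(i)T}q^{(i)}\|_1\to0.$$

If $t_i$ or $T_i-t_i$ were bounded along a subsequence, Gronwall's inequality from that endpoint would give $q^{(i)}(t_i)\to0$. So both tend to infinity.

Shift time by $t_i$. By the Arzelà–Ascoli theorem and Gronwall's inequality, a subsequence converges locally uniformly. The limit consists of an orbit $x(\cdot)$ of $F_0$ that stays in $\mathcal N$ for all time, and a solution of $\dot q=-A^Tq$ along it with $|q(t)|\le|q(0)|=1$.

For every solution of $\dot w=Aw$, the product $q^Tw$ is constant. Since $q$ is bounded, $q(0)$ is orthogonal to $E^s(x(0))$ and $E^u(x(0))$. In Case (b) these spaces span $\mathbb R^d$, a contradiction.

In Case (a), $F^{(i)}(x^{(i)}(t))$ solves the variational equation. Hence

$$\frac d{dt}\big(q^{(i)T}F^{(i)}\big)=\big(\dot q^{(i)}+A^{(i)T}q^{(i)}\big)^TF^{(i)}.$$

The product vanishes at the initial time, so it tends to zero uniformly. Thus $q(0)$ is also orthogonal to $F_0(x(0))$, which contradicts (3). ∎

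## Appendix C: Proof of Lemma 2

Choose small, mutually disjoint neighborhoods $U_z$ of the saddles, also disjoint from $U_*$. In coordinates that straighten the local stable manifold, the unstable component grows at a rate of at least $c_0>0$, for all $\theta$ near $\theta_*$. The points whose orbits stay in $U_z$ for a time $t$ therefore form a set of measure at most $Ce^{-c_0t}$.

Fix smaller neighborhoods $U_z''$ with closures in $U_z$. An orbit that goes from $U_z''$ to the outside of $U_z$ lowers $\mathcal V$ by at least some $\delta>0$ on its last passage between them. Choose neighborhoods $U_z'\subset U_z''$ on which $\mathcal V$ oscillates by at most $\delta/2$. For $\theta$ close enough to $\theta_*$, we have $\dot{\mathcal V}\le-c$ outside $U_*$ and the sets $U_z'$.

A *visit* begins when the orbit enters some $U_z'$ and ends when it leaves $U_z$. Each completed visit lowers $\mathcal V$ by at least $\delta/2$. Since $\mathcal V$ is bounded on $\mathcal N$, there are at most $m_0$ visits before time $\tau$, and the remaining time before $\tau$ is at most $t_0$. Both constants are uniform.

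Let $C_0>0$ bound $|\operatorname{div}F|$ on $\mathcal N$. Put $\Lambda=1+2C_0/c_0$, $r=2m_0+3$, and $s_l=\Lambda^{l-r}t$ for $0\le l\le r$. Suppose $\tau>t$, with $t$ large. There are at most $m_0+1$ gaps outside the visits, and each meets at most two of the $r$ intervals $[s_l,s_{l+1}]$. So one of these intervals lies within a single visit.

Taking a preimage under $\phi_s$ within $\mathcal N$ multiplies measure by at most $e^{C_0s}$. The measure of $\{\tau>t\}$ is therefore at most

$$C\sum_{l<r}e^{C_0s_l}e^{-c_0(s_{l+1}-s_l)}=C\sum_{l<r}e^{-C_0s_l}\le Ce^{-ct}.\qquad∎$$

## Appendix D: Proof of Lemma 3

**Step 1.** Choose coordinates $(a,y)\in\mathbb R\times\mathbb R^{d-1}$, smooth in $\theta$, in which the local stable and unstable manifolds are $\{a=0\}$ and $\{y=0\}$. For a smooth function $k$, set

$$h_k(a,y)=\int_{-\infty}^0\big[k(\phi_t(a,0))-k(z)\big]dt-\int_0^\infty\big[k(\phi_t(0,y))-k(z)\big]dt.$$

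The integrals converge exponentially with all derivatives, so $h_k$ is smooth. The function $k-k(z)-\dot h_k$ vanishes on both manifolds. It therefore has the form $a\,y^Tm_k$ with $m_k$ smooth.

Apply this to $k=\dot a/a$, and replace $a$ by $ae^{-h_k}$. Then apply it to $\ell$, and put $h=h_\ell$. We obtain

$$\tfrac d{dt}\log|a|=\lambda+a\,y^Tm_1,\qquad \dot y=N(a,y,\theta)y,\qquad \ell=\ell(z)+\dot h+a\,y^Tm_2.$$

After a linear change of $y$, we may assume $N+N^T\le-4c\mathbf 1$ on a small box $|a|,|y|\le r<1$.

Put $\varkappa=\ell(z)/\lambda$ and $\Psi=J_\infty+\varkappa\log|a|+h$. Then $\dot\Psi=a\,y^Tm_3$, with $m_3=\varkappa m_1-m_2$. On an unstable branch of $z$ at $\theta_*$, we have $E^u=\mathbb RF\subset E^s$. By (3), the branch ends at a sink, which must be $x_*$. Hence $\Psi$ is smooth near $(\pm r,0)$ for $\theta$ near $\theta_*$. On each branch it equals a constant $c_\pm(\theta)$.

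**Step 2.** Start at $(a_0,y_0)$ with $a_0\ne0$ small, and let $t_e$ be the time at which $|a|=r$. Up to that time, $|a|\le re^{-c(t_e-t)}$ and $|y|\le re^{-ct}$. Thus

$$|a||y|\le\varepsilon:=e^{-ct_e},\qquad t_e=\lambda^{-1}\log(1/|a_0|)+O(1).$$

Take a unit variation of $(a_0,y_0,\theta)$, and let $\Omega$ be the maximum of $|\delta a/a|$ on $[0,t_e]$. For small $r$,

$$\tfrac d{dt}|\delta y|\le-c|\delta y|+C(1+\varepsilon\Omega).$$

So $\delta y$, and the variation of each term $a\,y^Tm_i$, are bounded by $C(1+\varepsilon\Omega)$. The equation for $\log|a|$ then gives

$$\Omega\le1/|a_0|+Ct_e(1+\varepsilon\Omega).$$

Since $t_e\varepsilon\to0$ as $a_0\to0$, it follows that $\Omega\le C/|a_0|$.

Define $\mathcal E=\Psi-c_\pm$, so that

$$\mathcal E(a_0,y_0)=\mathcal E\big(\phi_{t_e}(a_0,y_0)\big)-\int_0^{t_e}a\,y^Tm_3\,dt.$$

This identity holds with any nearby time in place of $t_e$, so we may differentiate it with $t_e$ held fixed. At the exit point $|y|\le\varepsilon$, so $\mathcal E$ and $\partial_a\mathcal E$ are $O(\varepsilon)$ there. Consequently,

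$$|\mathcal E|\le C(1+t_e)\varepsilon,\qquad |\delta\mathcal E|\le C(1+t_e)\big(1+\varepsilon/|a_0|\big).$$

This proves (21) for sufficiently small $\nu>0$.

**Step 3.** At the saddle, $\mathbf d^La=[p_1\ \ p_2]$ is a left eigenvector of $A$ for $\lambda$. Differentiating $a(z(\theta),\theta)=0$ and $F(z(\theta),\theta)=0$ gives

$$(\nabla_\theta a)^T=(\mathbf d^La)A^{-1}B=\lambda^{-1}p_2\nabla_\theta f.$$

The first block row of $A$ at an equilibrium is $[\mathbf 0\ \ \mathbf 1]$, so $p_2=0$ would force $p_1=0$. Thus $p_2\ne0$, and the rank condition gives $\nabla_\theta a\ne0$. By (21), $|\nabla_\theta J_\infty|\ge c/|a_0|$ near the saddle.

For finite $T$, write $J_T=J_\infty-J_\infty\circ\phi_T$. At time $t_e$ the sensitivity is $O(1/|a_0|)$, and the state lies in a fixed compact subset of the basin of $x_*$. Hence, for $T\ge t_e$,

$$|\nabla_\theta(J_\infty\circ\phi_T)|\le Ce^{-c(T-t_e)}/|a_0|.$$

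So there are constants $c_1,T_0$ such that $|\nabla_\theta J_T|\ge c_1/|a_0|$ whenever $T\ge t_e+T_0$.

Finally, consider the states near $z$ with $c_1/(2K)\le|a_0|\le c_1/K$. For large $K$ they have probability at least $c/K$, because $\rho(z)>0$. Their exit times are at most $\lambda^{-1}\log K+C$. This proves (22). ∎
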